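\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\maxdet}{\mathsf{MAXDET}}
\DeclareMathOperator{\maxvol}{\mathsf{MAXVOL}}
\DeclareMathOperator{\greedy}{\mathsf{Greedy}}
\DeclareMathOperator{\vol}{\mathsf{vol}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Composable Coresets for Determinant Maximization:\\ Greedy is Far from Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Determinant maximization} asks for $k$ vectors, out of a given set in $\RR^d$, that span the largest volume. The main theorem of Gollapudi, Mahabadi and Sivashankar \cite{gms} states that the greedy algorithm is an $O(k)^{3k}$-composable coreset for this problem. We set out to simplify its proof. This cannot be done, because the theorem is false: its inequality fails for every $k\ge 14$, and no bound of the form $k^{O(k)}$ holds. We give short, self-contained proofs of a corrected statement. The approximation factor of greedy lies between $\prod_{j=1}^k(2^j-1)^2$ and $k^k$ times that number, so it is $2^{k^2+O(k\log k)}$. The lower bound places $k$ Kahan matrices at $k$ different scales. The upper bound improves the earlier guarantee of $9^{k^2+O(k\log k)}$.
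\end{abstract}

\section{Introduction}

An instance of \emph{determinant maximization} consists of a finite set $P\subset\RR^d$ and an integer $k\le d$. Write $\vol(S)$ for the volume of the parallelepiped spanned by $S$, so that $\vol(S)^2$ is the Gram determinant of $S$. We want a $k$-element subset of $P$ of largest volume. That volume is denoted $\maxvol_k(P)$, and its square $\maxdet_k(P)$. Nikolov \cite{nikolov} approximates $\maxdet_k$ within $e^{k+o(k)}$ in polynomial time, while \c{C}ivril and Magdon-Ismail \cite{cm} showed that the much simpler greedy algorithm is within $(k!)^2$.

When the data is split into parts, one would like to summarize each part separately and then work with the summaries. Following \cite{immm}, a rule that selects a subset $f(P)$ of each point set $P$ is an \emph{$\alpha$-composable coreset} if, for all $P_1,\ldots,P_m$,
\[
\maxdet_k\Big(\bigcup_{i}P_i\Big)\le\alpha\cdot\maxdet_k\Big(\bigcup_{i}f(P_i)\Big).
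\]
Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{spanners} obtained $\alpha=\tilde O(k)^k$ from spectral spanners, and showed that coresets of polynomial size cannot beat $k^{k-o(k)}$. In \cite{migr} they proved the bounds $O(k)^{2k}$ for local search and $(2k\cdot3^k)^{2k}$ for greedy. Gollapudi, Mahabadi and Sivashankar \cite[Theorem 4]{gms} then stated the far stronger guarantee
\begin{equation}\label{claimed}
\maxdet_k\Big(\bigcup_{i}P_i\Big)\le\big(2k(1+\sqrt k)\big)^{2k}\maxdet_k\Big(\bigcup_{i}\greedy(P_i)\Big).
\end{equation}

\paragraph{Our contribution.} We do not give a simpler proof of \eqref{claimed}: we show that it is false for every $k\ge14$. In its place we determine the approximation factor of greedy up to a factor $k^k$ (Theorem~\ref{main}). In particular, the exponent $k^2$ in \cite{migr} is necessary. We also prove \eqref{claimed} in two cases: when $k\le8$, and when the greedy outputs are independent and sufficiently locally optimal. Finally, we correct the offline bound of \cite[Theorem 10]{gms}. The proofs use only elementary linear algebra and Hadamard's determinant inequality.

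\subsection{Preliminaries}

Point sets are finite, and inputs to greedy have at least $k$ elements. We identify $\RR^j$ with $\Span(e_1,\ldots,e_j)$, and write $V-v+p$ for $V$ with $v$ replaced by $p$. As in \cite{migr}, the \emph{directional height} of $P$ over a linear subspace $\Hc$ is
\[
h(P,\Hc)=\max_{p\in P}\dist(p,\Hc).
\]

\subsubsection{The Greedy Algorithm}

For $i=1,\ldots,k$, greedy picks a new point $v_i\in P$ farthest from $\Gc_{i-1}=\Span(v_1,\ldots,v_{i-1})$, breaking ties arbitrarily. It returns $\greedy(P)=\{v_1,\ldots,v_k\}$. Let $u_i$ be the component of $v_i$ orthogonal to $\Gc_{i-1}$. Then
\begin{equation}\label{rule}
\|u_i\|=h(P,\Gc_{i-1}),\qquad \vol(\greedy(P))=\prod_{i=1}^k h(P,\Gc_{i-1}).
\end{equation}
In particular, the projection of any $p\in P$ onto $\Gc_j$ is a combination of $u_1,\ldots,u_j$ with coefficients in $[-1,1]$.

\subsubsection{Local Optimality}

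For $\eps\ge0$, a $k$-element set $V\subseteq P$ is \emph{$(1+\eps)$-locally optimal} if $\vol(V-v+p)\le(1+\eps)\vol(V)$ for all $v\in V$ and $p\in P\setminus V$. Local search starts from the greedy output and swaps points until this holds. The argument of \cite{gms} is that greedy is already $(1+\sqrt k)$-locally optimal \cite[Theorem 5]{gms}, so that the analysis of local search in \cite{migr} applies to it.

\subsection{Outline of our approach}

Greedy is the same procedure as QR factorization with column pivoting. A classical example of Kahan \cite{kahan} shows that a single swap can improve its output by an exponential factor; see \cite{ge,dgty} for the role of local optimality in that setting. This already contradicts \cite[Theorem 5]{gms}. It does not contradict \eqref{claimed}, which leaves ample room for one loss of order $2^k$. So the question is:
\[
\textit{Can the exponential losses of $k$ different parts multiply?}
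\]
They can. Let $\alpha_k$ be the least factor for which greedy is an $\alpha_k$-composable coreset in all dimensions, and put
\[
F_k=\prod_{j=1}^k(2^j-1).
\]

\begin{theorem}\label{main}
For every $k\ge1$,
\[
F_k^2\le\alpha_k\le k^kF_k^2 .
\]
The lower bound holds already for $k$ parts in $\RR^k$, each of size $k+1$ and rank $k$, however ties are broken.
\end{theorem}

For the lower bound, the $j$th part is essentially a Kahan example in $\RR^j$, rotated so that greedy underestimates its $j$th coordinate by nearly $2^j-1$. Each part is much smaller than the previous one, so the $j$th part contributes only through that coordinate. For the upper bound, we show that $2^j-1$ is the most that greedy can lose over any subspace of dimension $j-1$.

\begin{corollary}\label{threshold}
We have $\alpha_k=2^{k^2+O(k\log k)}$. Inequality \eqref{claimed} has a counterexample for every $k\ge14$, and always holds for $k\le8$.
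\end{corollary}

\begin{proof}
Since $\prod_{j=1}^k(1-2^{-j})\ge\frac12\big(1-\sum_{j=2}^k2^{-j}\big)>\frac14$, we have
\[
2^{k(k+1)/2-2}<F_k<2^{k(k+1)/2},
\]
which gives the first statement. It also shows that \eqref{claimed} fails whenever $2^{(k+1)/2-2/k}>2k(1+\sqrt k)$. At $k=14$ the left side exceeds $160$ and the right side is below $133$. Each further increment of $k$ multiplies the left side by more than $\sqrt2$, and the right side by at most $(15/14)^{3/2}<\sqrt2$.

By the upper bound, \eqref{claimed} holds whenever $F_k^{1/k}\le2(k+\sqrt k)$. For $k\le7$ this follows from $2^{(k+1)/2}\le2(k+1)$. For $k=8$ it follows from $F_8=19{,}923{,}090{,}075<20^8$.
\end{proof}

Section~\ref{sec-kahan} recalls Kahan's example. Sections~\ref{sec-lower} and~\ref{sec-upper} prove the two halves of Theorem~\ref{main}, and Section~\ref{sec-offline} treats the offline problem.

\section{Greedy is Not Locally Optimal}\label{sec-kahan}

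The following is Kahan's construction \cite{kahan}, in the form that we need.

\begin{lemma}[Kahan's Example]\label{kahan}
Let $0<c<1$ and $j\ge1$. There are a basis $v_1,\ldots,v_j$ of $\RR^j$ and a vector
\begin{equation}\label{expansion}
p=\sum_{i=1}^j c(1+c)^{j-i}\,v_i
\end{equation}
such that $j$ steps of greedy on $\{v_1,\ldots,v_j,p\}$ pick $v_1,\ldots,v_j$, with no ties.
\end{lemma}

\begin{proof}
Choose $s>0$ with $c^2<1-s^2$. Put $z_0=0$ and
\[
u_i=s^{i-1}e_i,\qquad z_i=c(u_1+\cdots+u_i),\qquad v_i=u_i-z_{i-1},\qquad p=z_j.
\]
Then $z_i=z_{i-1}+cu_i=(1+c)z_{i-1}+cv_i$, which gives \eqref{expansion}.

Suppose that $v_1,\ldots,v_{i-1}$ have been picked. They span $\RR^{i-1}$. The squared distance to this subspace, divided by $s^{2(i-1)}$, equals $1$ for $v_i$. For $v_{i+n}$ with $n\ge1$ it equals
\[
c^2(1+s^2+\cdots+s^{2n-2})+s^{2n}<(1-s^{2n})+s^{2n}=1,
\]
and for $p$ it is less than $c^2/(1-s^2)<1$. So $v_i$ is picked next.
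\end{proof}

Take $j=k$. By \eqref{expansion}, replacing $v_1$ by $p$ multiplies the volume by $c(1+c)^{k-1}$. As $c\to1$ this tends to $2^{k-1}$, which exceeds $1+\sqrt k$ for all $k\ge3$. For a numerical check with $k=3$, take
\begin{align*}
v_1&=(1000,0,0), & v_2&=(-900,100,0),\\
v_3&=(-900,-90,10), & p&=(900,90,9).
\end{align*}
Greedy picks $v_1,v_2,v_3$, of volume $10^6$. But $\vol(p,v_2,v_3)=3.249\cdot10^6$, and $3.249>1+\sqrt3$.

\begin{remark}
The error in \cite{gms} occurs in Claims 7 and 8. Both bound the inverse of a unit triangular matrix by its largest eigenvalue, which is $1$, where its operator norm is needed. That norm can be exponential in $k$.
\end{remark}

\section{The Losses Multiply}\label{sec-lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Fix $0<c<1$. For each $j=1,\ldots,k$, let $V_j\subset\RR^j$ be the basis and $p_j$ the extra vector of Lemma~\ref{kahan}. Some linear functional on $\RR^j$ equals $1$ on all of $V_j$. After an orthogonal transformation and a rescaling of $\RR^j$, neither of which affects greedy, we may assume that this functional is the $j$th coordinate. Thus every vector of $V_j$ has $j$th coordinate $1$. By \eqref{expansion}, the $j$th coordinate of $p_j$ is
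\[
\gamma_j=\sum_{i=1}^jc(1+c)^{j-i}=(1+c)^j-1.
\]

For small $t>0$, define
\[
P_j=\{t^jv: v\in V_j\}\ \cup\ \{t^jp_j\}\ \cup\ \{t^{k+1}e_{l}: j<l\le k\}\ \subset\ \RR^k.
\]
The vectors $t^{k+1}e_l$ are padding. When $t$ is small they are too short to compete in the first $j$ steps, so greedy begins by picking $t^jV_j$. After that, $t^jp_j$ lies in the current span, and the remaining $k-j$ steps pick the padding. Hence $\greedy(P_j)=P_j\setminus\{t^jp_j\}$.

To compare volumes, apply $D=\diag(t^{-1},\ldots,t^{-k})$ to all the points, keeping the selections just made. This multiplies every $k$-dimensional volume by the same number. As $t\to0$,
\[
D(t^jx)\to x_je_j\quad\text{for each }x\in\RR^j,\qquad D(t^{k+1}e_l)\to0 .
\]
So the images of the selected points tend to copies of $e_1,\ldots,e_k$ or to $0$, and their maximum volume tends to $1$. The images of the $k$ discarded points tend to $\gamma_1e_1,\ldots,\gamma_ke_k$, and their volume tends to $\gamma_1\cdots\gamma_k$. Therefore $\alpha_k\ge(\gamma_1\cdots\gamma_k)^2$. Now let $c\to1$.
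\end{proof}

\section{The Counterexample is Almost Worst Possible}\label{sec-upper}

We prove slightly more than the upper bound in Theorem~\ref{main}: a good solution is found by running greedy once more on the union of the coresets.

\begin{theorem}\label{upper}
Let $P=\bigcup_iP_i$ and $Q=\bigcup_i\greedy(P_i)$. Then
\[
\maxvol_k(P)\le k^{k/2}F_k\cdot\vol(\greedy(Q)).
\]
\end{theorem}

\begin{proof}
Let $\Hc_j$ be the span of the first $j$ greedy picks from $Q$. Apply Claim~\ref{hadamard} below to $P$, and Claim~\ref{height} below to each $P_i$. This gives
\[
\maxvol_k(P)\le k^{k/2}\prod_{j=1}^kh(P,\Hc_{j-1})\le k^{k/2}\prod_{j=1}^k(2^j-1)\,h(Q,\Hc_{j-1}).
\]
By \eqref{rule}, the right side is $k^{k/2}F_k\vol(\greedy(Q))$.
\end{proof}

The first claim adapts an argument that Osinsky and Kozyrev \cite[Proposition 1]{ok} give for greedy when $d=k$.

\begin{claim}\label{hadamard}
For any point set $P$ and subspaces $\Hc_0,\ldots,\Hc_{k-1}$ with $\dim\Hc_j\le j$,
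\[
\maxvol_k(P)\le k^{k/2}\prod_{j=1}^kh(P,\Hc_{j-1}).
\]
\end{claim}

\begin{proof}
Let $p_1,\ldots,p_k\in P$ be linearly independent. Choose an orthonormal basis $x_k,x_{k-1},\ldots,x_1$ of their span, in that order, with $x_j\perp\Hc_{j-1}$. This is possible because $x_j$ must satisfy at most $(k-j)+(j-1)<k$ linear conditions. The entries in row $j$ of the matrix $(\langle x_j,p_l\rangle)_{j,l}$ have absolute value at most $h(P,\Hc_{j-1})$, and its determinant is $\pm\vol(p_1,\ldots,p_k)$. By Hadamard's inequality, this volume is at most the product of the row norms.
\end{proof}

The second claim needs an exchange inequality. It is a case of the exchange inequality for strongly Rayleigh distributions due to Anari, Liu, Oveis Gharan, Vinzant and Vuong \cite[Section 4]{alovv}. We give a direct proof.

\begin{lemma}[Exchange Inequality]\label{exchange}
Let $V=\{v_1,\ldots,v_j\}$ be linearly independent, and let $\dim\Hc<j$. For every $p\in\RR^d$,
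\[
\dist(p,\Hc)\le\sum_{i=1}^j\rho_i\dist(v_i,\Hc),
\]
where
\[
\rho_i=\frac{\vol(V-v_i+p)}{\vol(V)}=\frac{\dist(p,\Span(V-v_i))}{\dist(v_i,\Span(V-v_i))}.
\]
\end{lemma}

\begin{proof}
Write $p=\sum_ia_iv_i+r$ with $r\perp\Span V$. Since $\dim\Hc<j$, some unit vector $x=\sum_ib_iv_i$ is orthogonal to $\Hc$. Put $d_i=\dist(v_i,\Span(V-v_i))$. Then $|b_i|d_i=\dist(x,\Span(V-v_i))\le1$, so
\[
\rho_i^2=a_i^2+\|r\|^2/d_i^2\ \ge\ a_i^2+b_i^2\|r\|^2 .
\]
Let $\Pi$ be the orthogonal projection onto $\Hc^\perp$, and let $y=\Pi r$. Since $\Pi x=x$, we have $\langle x,y\rangle=\langle x,r\rangle=0$. So the skew-symmetric matrix $A=yx^T-xy^T$ has operator norm $\|y\|\le\|r\|$, and $A\Pi x=y=\Pi r$. Hence
\[
\Pi p=\sum_{i=1}^j(a_iI+b_iA)\,\Pi v_i .
\]
For every $w$ we have $w\perp Aw$, and so
\[
\|(a_iI+b_iA)w\|^2=a_i^2\|w\|^2+b_i^2\|Aw\|^2\le\rho_i^2\|w\|^2.
\]
The triangle inequality finishes the proof.
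\end{proof}

The next claim improves the factor $2j\cdot3^j$ of \cite[Lemma 5.1]{migr}. Its doubling step follows \cite[Claim 5.4]{migr}. Applying Lemma~\ref{exchange} to the orthogonal vectors $u_i$ replaces the perturbation analysis used there.

\begin{claim}\label{height}
For any point set $P$ and any subspace $\Hc$ with $\dim\Hc<j\le k$,
\[
h(P,\Hc)\le(2^j-1)\,h(\greedy(P),\Hc).
\]
\end{claim}

\begin{proof}
Use the notation of \eqref{rule}, and put $\delta=h(\greedy(P),\Hc)$. The vector $v_i-u_i$ is a combination of $u_1,\ldots,u_{i-1}$ with coefficients in $[-1,1]$. Thus $\dist(u_i,\Hc)\le\delta+\sum_{l<i}\dist(u_l,\Hc)$, and induction gives $\dist(u_i,\Hc)\le2^{i-1}\delta$. It remains to show that every $p\in P$ satisfies
\[
\dist(p,\Hc)\le\sum_{i=1}^j\dist(u_i,\Hc).
\]
If $u_i=0$ for some $i\le j$, then $P\subset\Gc_j$ by \eqref{rule}, and this is the triangle inequality. Otherwise apply Lemma~\ref{exchange} to $U=\{u_1,\ldots,u_j\}$. Since $\Span(U-u_i)$ contains $\Gc_{i-1}$, we get $\rho_i\le\dist(p,\Gc_{i-1})/\|u_i\|\le1$.
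\end{proof}

The constant $2^j-1$ is best possible, as the set $P_j$ of Section~\ref{sec-lower} shows with $\Hc=\RR^{j-1}$.

Lemma~\ref{exchange} also gives the guarantee for locally optimal coresets in a few lines. Up to constants this is the theorem of \cite{migr}, and the route through exchange inequalities appears in \cite{av,mv}.

\begin{theorem}\label{local}
If each $C_i\subseteq P_i$ is linearly independent and $(1+\eps)$-locally optimal, then
\[
\maxdet_k\Big(\bigcup_iP_i\Big)\le\big(k(1+\eps)\big)^{2k}\maxdet_k\Big(\bigcup_iC_i\Big).
\]
\end{theorem}

\begin{proof}
Start from an optimal set $S$. Suppose it contains a point $p\in P_i$ outside all the coresets, and let $\Hc=\Span(S-p)$. Lemma~\ref{exchange} gives $\dist(p,\Hc)\le k(1+\eps)h(C_i,\Hc)$. So $p$ can be replaced by a point of $C_i$ while losing at most a factor $k(1+\eps)$ in volume. At most $k$ such replacements are needed.
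\end{proof}

Thus \eqref{claimed} holds on any input whose greedy outputs are independent and $2(1+\sqrt k)$-locally optimal. The values measured in the experiments of \cite{gms} are all below $1.5$, so our counterexample does not conflict with those experiments. For arbitrary parts of rank at least $k$, following greedy by local search restores the bound.

\section{Application to the Offline Problem}\label{sec-offline}

From its local optimality theorem, \cite[Theorem 10]{gms} derives that greedy on a single point set is within $\prod_{i=2}^k(1+\sqrt i)$ of the maximum volume. This also needs correction. For $d=k$, the upper bound below is \cite[Proposition 1]{ok}.

\begin{theorem}\label{offline}
Every point set satisfies $\maxvol_k(P)\le k^{k/2}\vol(\greedy(P))$. The factor $k^{k/2}$ is best possible whenever a $k\times k$ Hadamard matrix exists.
\end{theorem}

\begin{proof}
The inequality follows from \eqref{rule} and Claim~\ref{hadamard} with $\Hc_j=\Gc_j$. For tightness, let $(\sigma_{li})$ be a $\pm1$ matrix with orthogonal rows, and take $c,s,u_i$ as in the proof of Lemma~\ref{kahan}. Let $P$ consist of $u_1,\ldots,u_k$ and the $k$ vectors $p_l=c\sum_i\sigma_{li}u_i$. Since
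\[
\dist(p_l,\RR^{i-1})^2<\frac{c^2}{1-s^2}\|u_i\|^2<\|u_i\|^2,
\]
greedy picks $u_1,\ldots,u_k$. But $\vol(p_1,\ldots,p_k)=c^kk^{k/2}\vol(u_1,\ldots,u_k)$. Let $c\to1$.
\end{proof}

For $k=8$ the true factor is therefore $4096$, whereas $\prod_{i=2}^8(1+\sqrt i)<3200$.

\section{Conclusion}

As a composable coreset for determinant maximization, greedy has worst-case factor $2^{k^2+O(k\log k)}$, not $O(k)^{3k}$. The swapping phase of local search is therefore essential to its guarantee. Our two bounds differ by a factor $k^k$, and they leave \eqref{claimed} undecided for $9\le k\le13$. We do not know whether $\alpha_k=F_k^2$.

\end{document}
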